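# WHAT A SCALING ALGORITHM MUST REMEMBER

Claude

*Autonomous unpublished manuscript*

## Abstract.

A one-pass scaling algorithm reads the numbers of a network one bit position at a time, most significant first, and finally outputs an optimum solution. Its *carry* is the number of bits it passes from one scale to the next. The graph, and the working space within a scale, are not counted. We determine the optimum worst-case carry of four problems on graphs with $n$ vertices, $m$ edges ($n\le m\le n^2$) and no parallel edges. It is $\Theta(m\log(2n^2/m))$ for a shortest path tree, with negative lengths allowed but no negative cycles. It is $\Theta(m\log(2n^2/m)+m\log\log n)$ for minimum weight perfect matching on a bipartite graph. It is $\Theta(m\log n)$ for minimum $s$-$t$ cut, and for minimum cost flow with fixed capacities. On dense graphs these bounds are $\Theta(1)$, $\Theta(\log\log n)$ and $\Theta(\log n)$ bits per edge. The lower bounds hold for bounded-error randomized algorithms with unlimited time. The upper bounds are achieved in deterministic polynomial time, except that the matching algorithm is either deterministic with unlimited time or Monte Carlo with polynomial time.

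## 1. Introduction.

Let each edge of a graph have an $L$ bit integer parameter, such as a length, weight or capacity. The $i^{th}$ *plane* of this network is the vector formed by the $i^{th}$ most significant bits of all the parameters. Graphs in this paper have no loops or parallel edges. They have at most $n$ vertices and $m$ edges, where $n\le m\le n^2$.

A scaling algorithm takes in the planes one by one (Edmonds and Karp, 1972; Gabow, 1984). Gabow (1984, Section 2.1) observed that his shortest path algorithm never has to return to an earlier plane. After each scale it replaces lengths by reduced lengths and discards the edges whose reduced length is $n$ or more. So $O(\log n)$ bits per edge stand for everything read so far, however large $L$ is. He remarked that his other algorithms allow the same treatment. Later reductions to small costs also use numbers of polynomial size (Tardos, 1985; Chen et al., 2022, Appendix C).

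This paper asks how much must really be remembered. The optimum solution for the leading bits is not enough, since the unread bits can favor many other solutions. The logarithm looks unavoidable too, since the unread bits on a long path can outweigh a reduced length of order $n$. We show that the answer depends on the problem. Figure 1 gives the results.

| Problem | Previous carry | Optimum carry | Bits per edge, $m=\Theta(n^2)$ |
|---|---|---|---|
| shortest path tree | $O(m\log n)$ | $\Theta(m\log\frac{2n^2}{m})$ | $\Theta(1)$ |
| weighted bipartite matching | $O(m\log n)$ | $\Theta(m\log\frac{2n^2}{m}+m\log\log n)$ | $\Theta(\log\log n)$ |
| minimum $s$-$t$ cut | $O(m\log n)$ | $\Theta(m\log n)$ | $\Theta(\log n)$ |
| minimum cost flow, fixed capacities | $O(m\log n)$ | $\Theta(m\log n)$ | $\Theta(\log n)$ |

*Figure 1. Bits passed between scales.*

On a dense graph the whole history of a shortest path computation thus fits in the space of a constant number of planes. For matching it does not, but the number of bits per edge is exponentially smaller than before. The savings are in space, not time, and they exceed a constant factor exactly when $m=n^{2-o(1)}$. For sparser graphs our lower bounds show that Gabow's bound is optimum for all four problems.

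Both new upper bounds rest on one phenomenon. If an edge can still enter an optimum solution, its weight can usually be predicted closely from a small summary of the network. For shortest paths the summary consists of distances from a few hubs. This uses the familiar ideas of hitting long paths (Ullman and Yannakakis, 1991) and of bounding distances by landmarks (Goldberg and Harrelson, 2005). For matching the hub argument fails, because a shortcut may be blocked by other edges of the matching. We use instead a sparse graph that represents a random part of the assignment problem. Blocking is also the source of the $\log\log n$ lower bound.

We know of no earlier study of the optimum carry, but several lines of work are close.

* Weight reduction replaces fully known numbers by smaller ones that preserve optimum solutions (Frank and Tardos, 1987; Bernstein, Bodwin and Wein, 2024; Lin, 2027). Lin's bounds for small treewidth cover paths at geometrically increasing lengths, as our Section 3 does. In our setting the low order bits are not yet known.
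* Graham, Yao and Yao (1980) show that there are $2^{O(n^2)}$ patterns of shortest paths. A pattern describes one length function, whereas a carry must serve every continuation of the input.
* Optimization with interval data asks which edges can be in an optimum solution (e.g., Lindner, Maristany de las Casas and Schiewe, 2021). We bound the information in the weights of those edges.
* Communication protocols for these problems divide the edges between two players (e.g., Cheng et al., 2026). Our lower bounds concern one-way communication when the bit positions are divided.

Section 2 defines the model and gives two general lemmas. Section 3 treats shortest paths. Sections 4 and 5 contain the main results, the upper and lower bounds for matching. Section 6 treats cuts and flows.

## 2. One-pass scaling.

Let $G=(V,E)$ have parameter vector $W$, with planes $b^1,\dots,b^L$. Negative parameters are written in two's complement, in which case the entries of $b^1$ are $0$ and $-1$. Let $x^i=\sum_{j>i}2^{i-j}b^j$ be the part that is unread after scale $i\ge1$. Thus
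$$x^i\in[0,1]^E,\qquad 2x^i=b^{i+1}+x^{i+1},\qquad x^L=0 .$$

In scale $i$ a *one-pass scaling algorithm* is given $G$, $i$, $L$, the plane $b^i$, and the bit string left by scale $i-1$. It computes a new string. In scale $L$ it outputs an optimum solution for $W$. The value of the solution is not required. The *carry* is the greatest length of a string. The *optimum carry* of a problem is the least carry that suffices for all networks of the given size and all $L$. In lower bounds we allow error probability $1/3$, and random bits that are shared by all scales at no charge.

The next definitions are for shortest paths and matching. Let $w$ be an integer vector on the edges.

* A *completion* of $w$ is a vector $w+x$ with $x\in[0,1]^E$. For shortest paths it must have no negative cycle.
* An edge is *live* if it is in an optimum solution for some completion.
* A *reduction* of the network is a spanning subgraph that contains all live edges, with weights obtained from $w$ by an integer vertex potential $y$. Edge $uv$ gets $w_{uv}+y_u-y_v$ for shortest paths, and $w_{uv}-y_u-y_v$ for matching.

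For each completion, a network and its reduction have the same optimum solutions.

**Lemma 2.1.** Suppose that every integer-weighted subgraph of $G$ that has a solution for some completion has a reduction that can be described in $S$ bits, given $G$. Then carry $S$ suffices.

**Proof.** Scale 1 encodes a reduction of $(G,b^1)$. Scale $i+1$ decodes a network $(G_i,u^i)$ and encodes a reduction of $(G_i,\,2u^i+b^{i+1})$. We have
$$(2u^i+b^{i+1})+x^{i+1}=2(u^i+x^i).$$
By induction, $u^i+x^i$ is a completion on $G_i$ with the same optimum solutions as $W$ on $G$. Since $x^L=0$, the last scale can find such a solution. ∎

Our reductions have weights of magnitude $O(n)$. So a scale takes polynomial time if encoding and decoding do.

The lower bounds use only the last plane to interrogate the algorithm. Let $K\ge2$ be a power of two. Call a set $F$ of *test edges* *$K$-readable* if the following holds. Each vector $c\in\{0,\dots,K-1\}^F$ determines planes $b^1,\dots,b^{L-1}$. Each *query* $(e,\theta)$, with $e\in F$ and $1\le\theta<K$, determines a plane $b^L$. In the resulting network every optimum solution uses $e$ if $c_e<\theta$, and none uses $e$ if $c_e\ge\theta$.

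**Lemma 2.2.** A graph with a $K$-readable set $F$ requires carry $\Omega(|F|\log K)-1$.

**Proof.** This is the usual argument for augmented indexing (see Miltersen et al., 1998). Choose $c$ uniformly at random, and let $Z$ be the string left by scale $L-1$. Given the higher order bits of $c_e$, one query decides the next bit. So each bit of $c$ can be guessed with error at most $1/3$ from $Z$, the random bits of the algorithm, and the preceding bits of $c$. By Fano's inequality its conditional entropy is less than $0.92$. By the chain rule, $Z$ has entropy at least $0.08\,|F|\lg K$. A string of at most $S$ bits has entropy at most $S+1$. ∎

## 3. Shortest paths.

Let $G$ be a directed graph in which every vertex is reachable from a source $s$. The lengths are integers and no cycle is negative. The problem is to find a shortest path tree. This section shows that the optimum carry is $\Theta(m\log(2n^2/m))$.

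We must encode a reduction of a network with lengths $w$. Put $\ell=w+1$, and let $d(u,v)$ be the distance under $\ell$. There is no negative cycle under $\ell$, since $w$ has a completion. After applying the potential $d(s,\cdot)$ we may assume that $\ell\ge0$ and that $d(s,v)=0$ for all $v$.

When $d(z,u)$ and $d(u,v)$ are finite, define
$$\sigma_z(u,v)=d(z,u)+d(u,v)-d(z,v)\ \ge 0 .$$
This is the error made in predicting $d(u,v)$ by $d(z,v)-d(z,u)$. Note that $\sigma_s(u,v)=d(u,v)$.

Call a simple path *live* if it starts at $s$ and is shortest for some completion. Every live edge is on a live path. Suppose $z,u,v$ occur in this order on a live path, not necessarily distinct. Let the part $P$ from $z$ to $v$ have $h$ edges. Then $P$ is shortest for some $w+x\le\ell$, so
$$d(z,u)+d(u,v)\le \ell(P)\le (w+x)(P)+h\le d(z,v)+h. \tag{1}$$
Hence $\sigma_z(u,v)\le h$. Taking $z=u$ also shows that a live edge $uv$ has $\ell_{uv}-d(u,v)\in\{0,1\}$.

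We predict edge lengths from distances to hubs, and those distances from distances to fewer hubs. Let $h_j=2^j\lceil n^2/m\rceil$, and let $J$ be the first index with $h_J\ge n$. Define sets of ordered pairs $C_J\supseteq\dots\supseteq C_0$ as follows.

* $C_J$ consists of the pairs with $d(u,v)\le2h_J$.
* For $j<J$, a vertex $z$ is a *$j$-witness* for $(u,v)\in C_{j+1}$ if $(z,u),(z,v)\in C_{j+1}$ and $\sigma_z(u,v)\le2h_j$.
* $C_j$ consists of the pairs of $C_{j+1}$ that have $d(u,v)\le 2h_j$ or have at least $h_j$ $j$-witnesses.

These sets can be computed in polynomial time.

**Lemma 3.1.** If $v$ is at most $h_j$ edges after $u$ on a live path, then $(u,v)\in C_j$.

**Proof.** For $j=J$, apply (1) with $z=s$. For $j<J$, downward induction gives $(u,v)\in C_{j+1}$. If $v$ is at most $2h_j$ edges after $s$, then (1) gives $d(u,v)\le2h_j$. Otherwise the path has at least $h_j$ vertices before $u$. Each of the last $h_j$ of them is at most $2h_j=h_{j+1}$ edges before $v$. It is a $j$-witness by induction and (1). ∎

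**Procedure P.**

*Step 1.* Keep the edges $uv$ with $(u,v)\in C_0$ and $\ell_{uv}\le d(u,v)+1$. Let $Q_0$ be the set of these pairs. Write $Q_0$ as a subset of $E$, and write the bit $\ell_{uv}-d(u,v)$ for each kept edge.

*Step 2.* For $j=0,\dots,J-1$ do the following. Call a pair of $Q_j$ *far* if $d(u,v)>2h_j$.

*Step 2.1.* Choose a set $Z_j$ of at most $\lceil2n/h_j\rceil$ vertices that contains a $j$-witness for all but at most $|Q_j|/4$ far pairs. Call the exceptions *missed*.

*Step 2.2.* Let $Q_{j+1}$ consist of the missed pairs and all pairs $(z,v)\in C_{j+1}$ with $z\in Z_j$. Write $Z_j$ as a subset of $V$, and $Q_{j+1}$ as a subset of $Q_j\cup(Z_j\times V)$.

*Step 2.3.* For each pair of $Q_j$, write whether it is far and whether it is missed. If it is not far, write $d(u,v)$. If it is far and not missed, write
$$d(u,v)-\max\{d(z,v)-d(z,u)\ :\ z\in Z_j,\ (z,u),(z,v)\in Q_{j+1}\}.$$

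*Step 3.* Write $d(u,v)$ for each pair of $Q_J$.

**Lemma 3.2.** Procedure P runs in polynomial time and describes a reduction in $O(m\log(2n^2/m))$ bits.

**Proof.** Step 1 keeps every live edge, by (1) and Lemma 3.1. By induction $Q_j\subseteq C_j$, so every far pair has at least $h_j$ $j$-witnesses. In any set of far pairs, some vertex is therefore a witness for at least a fraction $h_j/n$. Greedy choice implements Step 2.1, since $(1-h_j/n)^{2n/h_j}<1/4$.

The decoder first recovers all the sets. It then recovers the distances on $Q_J,Q_{J-1},\dots,Q_0$, in this order. This gives $w=\ell-1$ on the kept edges.

For $j<J$ we have $n\le n^2/h_j\le m/2^j$ and $n|Z_j|\le3n^2/h_j\le3m/2^j$. Thus
$$|Q_{j+1}|\le|Q_j|/4+3m/2^j,$$
and induction gives $|Q_j|\le12m/2^j$. Each number written for $Q_j$ is an integer in $[0,2h_j]$. So level $j$ takes $O(m2^{-j}(j+\log(2n^2/m)))$ bits. Summing over $j$ gives the bound. ∎

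For the lower bound, take vertices $s,t,u_1,\dots,u_k,v_1,\dots,v_k$. Add internally disjoint paths of $2K$ edges from $s$ to each $u_i$, from each $v_j$ to $t$, and from $s$ to $t$. The test edges are the $k^2$ edges $e=u_iv_j$, with length $2c_e$. Every other edge has length 0 or 1, given by the last plane.

For the query $(u_iv_j,\theta)$, give length 0 to the paths from $s$ to $u_i$ and from $v_j$ to $t$. Give length $2\theta-1$ to the direct path from $s$ to $t$, and length $2K$ to each remaining path. The distance to $t$ is $\min(2c_e,2\theta-1)$, and the shortest path is unique. So the test edges are $K$-readable.

The graph has at most $8kK$ vertices and $6kK+k^2$ edges. Take $k=\lfloor\sqrt m/32\rfloor$, and let $K$ be the largest power of two not exceeding $n/(8k)$. Then the graph has the allowed size, and $K\ge2n/\sqrt m$. Lemmas 2.1 and 2.2 now give the following result.

**Theorem 3.1.** The optimum carry for a shortest path tree, with integer lengths and no negative cycle, is $\Theta(m\log(2n^2/m))$. The upper bound is achieved deterministically in time polynomial in $n$ per scale. The lower bound holds for acyclic graphs with nonnegative lengths. ∎

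## 4. Weighted matching: the algorithm.

Let $G$ be a bipartite graph that has a perfect matching. Call its vertex sets the *rows* $A$ and the *columns* $B$. The problem is to find a perfect matching of minimum weight. This section achieves carry $O(m\log(2n^2/m)+m\log\log n)$. Here we take $n=|A|=|B|$ and $m=|E|$. This is harmless, since up to a constant factor the bound is monotone in $n$ and $m$.

Again we must encode a reduction of a network with weights $w$. After subtracting optimum integer dual variables we may assume that $w\ge0$ and that some perfect matching has weight 0. Every completion then has optimum at most $n$, so no edge of weight above $n$ is live. Replace these edges, and all missing edges, by *dummy* edges of weight $n+1$. The graph is now complete. An optimum matching for a completion remains optimum if we put $x=0$ on the dummy edges.

We write $S+y$ and $S-y$ for adding and deleting an element, and $p(S)$ for $\sum_{y\in S}p(y)$.

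### 4.1. Predicting weights.

For a set $X$ of rows and a set $S$ of $n-|X|$ columns, let $\nu_X(S)$ be the minimum weight of a matching of $X$ onto $B\setminus S$. It is infinite if there is no such matching. The first lemma is a form of the exchange property of valuated matroids (Dress and Wenzel, 1992). It holds in any subgraph.

**Lemma 4.1.** Let $p$ be a real function on the columns, and let $S^*$ minimize $\Phi(S)=\nu_X(S)+p(S)$. If $\Phi(S)$ is finite and $y\in S\setminus S^*$, there is a column $y'\in S^*\setminus S$ with
$$\Phi(S-y+y')\le\Phi(S)\qquad\text{and}\qquad\Phi(S^*+y-y')\le\Phi(S).$$

**Proof.** Take optimum matchings for $S$ and $S^*$. They cover the same rows, so the alternating path that starts at $y$ ends at a column $y'\in S^*\setminus S$. Exchanging the edges of this path shows that
$$\Phi(S-y+y')+\Phi(S^*+y-y')\le\Phi(S)+\Phi(S^*).$$
Each term on the left is at least $\Phi(S^*)$. ∎

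The second lemma says that $\nu_X$ has a short description when $X$ omits few rows. It is a weighted analog of the minimal presentations of a transversal matroid (Bondy and Welsh, 1971; see Fink and Olarte, 2019, for weighted presentations).

**Lemma 4.2.** If $|X|=n-k$, there is a subgraph $H$ with $k+1$ edges at each row of $X$ that has the same function $\nu_X$. It can be found in polynomial time.

**Proof.** Process the rows $z\in X$ in turn. Let $p=w(z,\cdot)$, and let $S^*$ minimize $\Phi=\nu_{X-z}+p$ in the current graph. Finding $S^*$ is an assignment problem with $k+1$ copies of row $z$. For any set $S$ of $k$ columns,
$$\nu_X(S)+p(S)=\min_{y\notin S}\Phi(S+y),$$
where $y$ is the column matched to $z$. By Lemma 4.1 the minimum is attained at a column of $S^*$. So deleting the edges from $z$ to $B\setminus S^*$ does not change $\nu_X$. ∎

Now let $T$ be a set of $k\ge1$ rows, and write $\nu=\nu_{A\setminus T}$. For any row $a\in A$, let $S_a$ minimize
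$$\Phi_a(S)=\nu(S)+\sum_{y\in S}w(a,y).$$
This is the assignment problem in which each row of $T$ is replaced by a copy of $a$. Define the *error* of edge $ab$ by
$$\varepsilon_T(a,b)=\min\{\Phi_a(S):b\in S\}-\Phi_a(S_a).$$
It is a nonnegative integer. If $b\notin S_a$, Lemma 4.1 shows that the minimum is attained at a set $S_a+b-b'$. Hence
$$w(a,b)=\varepsilon_T(a,b)+\max_{b'\in S_a}\big(w(a,b')+\nu(S_a)-\nu(S_a+b-b')\big). \tag{2}$$
So the weight of any edge can be recovered from its error and $O(nk)$ weighted edges, namely those of $H$ and those from each row $a$ to $S_a$.

### 4.2. Live edges have small error.

Let $h\ge2$ and $r\ge1$ be integers. Start with $T_0=\emptyset$, and form $T_{i+1}$ by adding each row to $T_i$ independently with probability $2/h$.

**Lemma 4.3.** Let $ab$ be live. With probability at least $1-n2^{-r}$, every nonempty set $T\supseteq T_r$ has $\varepsilon_T(a,b)\le rh+2$.

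**Proof.** Fix a completion that has an optimum matching $M$ containing $ab$. Subtract its optimum dual variables from $w$. This changes $\Phi_a$ by a constant, so the errors do not change. We may therefore assume that $w$ is real, with
$$w\ge-1\ \text{ on all edges},\qquad w\le0\ \text{ on }M .$$
Put $p=w(a,\cdot)$, and write $Mz$ for the column matched to $z$ by $M$.

For $U\subseteq A$, a *$U$-matching* is a matching $N$ that covers exactly the rows outside $U$, and that contains $ab$ if $a\notin U$. Its *gain* is
$$\sum_{z\notin U}\big(w(z,Mz)-w(z,Nz)\big)-p(\text{columns not covered by }N).$$
Each term of the sum is at most 1. Let $g(U)$ be the largest gain of a $U$-matching. For $z\notin U$ let
$$\rho(z\mid U)=g(U+z)-g(U).$$
We establish three properties of $\rho$. The first is Shapley's (1962) substitutes inequality.

*(i) If $U\subseteq U'$ and $z\notin U'$, then $\rho(z\mid U)\ge\rho(z\mid U')$.*

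Take a best $U$-matching and a best $(U'+z)$-matching. Every row covered by the second is covered by the first, so the alternating path from $z$ ends at a column. Exchanging its edges gives a $(U+z)$-matching and a $U'$-matching with the same total gain. This proves (i).

Next let $N$ be a best $U$-matching and let $s\in U$. The component of $s$ in $M\oplus N$ is a path
$$s,\ y_0,\ z_1,\ y_1,\ \dots,\ z_j,\ y_j .$$
Here $y_0=Ms$, $Nz_f=y_{f-1}$, $Mz_f=y_f$, and $N$ does not cover $y_j$. The paths of different rows $s\in U$ are disjoint. No $z_f$ is in $U$, and none equals $a$.

*(ii) $\rho(s\mid U-s)\le j+1$, and $\rho(z_f\mid U-s)\ge\rho(s\mid U-s)-f$ for $1\le f\le j$.*

Switching $N$ along the whole path gives a $(U-s)$-matching. Its gain is at least $g(U)-j+p(y_j)\ge g(U)-j-1$. Switching only from $s$ to $z_f$ gives a $(U-s+z_f)$-matching that covers the same columns as $N$. Its gain is at least $g(U)-f$. These two estimates prove (ii).

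*(iii) If $T$ is nonempty, then $\varepsilon_T(a,b)\le\rho(a\mid T-a)$.*

Let $Y=A\setminus(T+a)$ and $\Psi=\nu_Y+p$. Let $\mu$ be the weight of the edges of $M$ at $Y$. By definition,
$$g(T+a)=\mu-\min_S\Psi(S),\qquad g(T-a)=\mu+p(b)-\min_{S\ni b}\Psi(S).$$
Since $p(b)\le0$, we get $\rho(a\mid T-a)\ge\min_{S\ni b}\Psi(S)-\min_S\Psi(S)$. If $a\in T$ then $\Phi_a=\Psi$. Otherwise $\Phi_a(S)=\min_{y\notin S}\Psi(S+y)$, where $|S|=|T|\ge1$. In both cases $\Phi_a$ and $\Psi$ have the same minimum, and the same minimum over sets containing $b$. This proves (iii).

Now let $U_i=T_i-a$. Let $u_i$ be the number of rows $z\notin U_i+a$ with $\rho(z\mid U_i)\ge ih+1$. We show that each round halves the expectation of this number. The argument leaves out one sampled element, as in the sampling lemma of Gärtner and Welzl (2001).

Fix $U_i$. Call a row $z\notin U_i+a$ *heavy* if
$$\rho(z\mid U_{i+1}-z)\ge(i+1)h+1 .$$
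This event is independent of whether $z$ is added in round $i+1$. Every row counted by $u_{i+1}$ is heavy. So the expected number of heavy rows that are added is at least $(2/h)\,\mathrm E[u_{i+1}\mid U_i]$.

Take a best $U_{i+1}$-matching, and consider the path of an added heavy row $s$. By (ii) it has $j\ge h$. For $f\le h$, properties (i) and (ii) give
$$\rho(z_f\mid U_i)\ge\rho(z_f\mid U_{i+1}-s)\ge ih+1 .$$
So the path contains $h$ rows counted by $u_i$. The paths are disjoint, so at most $u_i/h$ heavy rows are added. It follows that $\mathrm E[u_{i+1}\mid U_i]\le u_i/2$.

Thus $u_r=0$ with probability at least $1-n2^{-r}$. In that case $\rho(a\mid U_r)<rh+2$. For otherwise, by (ii), the path of $a$ for a best $(U_r+a)$-matching has a row $z_1$ with $\rho(z_1\mid U_r)\ge rh+1$, and $u_r$ counts this row. The lemma now follows from (i) and (iii). ∎

### 4.3. The encoding.

The encoder does not know which edges are live. It keeps all edges that usually have small error. Let $0<\delta<1$ be the allowed probability of losing a live edge. Put
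$$\lambda=\lceil\lg n\rceil,\quad k=\Big\lceil\frac{m}{n\lambda}\Big\rceil,\quad r=2\lambda,\quad h=\Big\lceil\frac{8r\lambda n}{k}\Big\rceil,\quad R=rh+2 .$$
Note that $R=O(\lambda^4n^2/m)$.

**Procedure M.**

*Step 0.* If $m\le n^{3/2}$ or $n<20$, write which edges of $G$ are not dummies, write their weights, and stop.

*Step 1.* Make $\tau=\lceil6\lambda\ln(m/\delta)\rceil$ independent trials. In a trial, draw $T_r$ and choose a set $T$ of exactly $k$ rows, with $T\supseteq T_r$ if $|T_r|\le k$. An edge *fails* the trial if its error exceeds $R$.

*Step 2.* Keep the nondummy edges that fail at most $\tau/\lambda$ trials. Choose a trial in which at most $m/\lambda$ kept edges fail. One exists by averaging.

*Step 3.* For this trial write $T$, the graph $H$ of Lemma 4.2 for $X=A\setminus T$, and the edges from each row $a$ to $S_a$. Include the weights of all these edges.

*Step 4.* For each edge of $G$ write whether it is kept and whether it fails. For each kept edge write its weight if it fails, and its error if it does not.

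**Lemma 4.4.** Procedure M always writes $O(m\log(2n^2/m)+m\log\log n)$ bits. With probability at least $1-\delta$ they describe a reduction.

**Proof.** Step 0 writes $O(m\log n)$ bits, which is within the bound when that step applies. Otherwise Step 3 writes $O(nk\lambda)=O(m+n\lambda)=O(m)$ bits. In Step 4 the failing edges take $O(m)$ bits and the others take $O(m\log R)$. The decoder obtains the weight of every kept edge either directly or from (2).

The expected size of $T_r$ is at most $2rn/h\le k/(4\lambda)$. So $|T_r|>k$ with probability at most $1/(4\lambda)$. Also $n2^{-r}\le1/n\le1/(4\lambda)$. By Lemma 4.3, a live edge fails a trial with probability at most $1/(2\lambda)$. By Chernoff's bound it is discarded with probability at most $e^{-\tau/(6\lambda)}\le\delta/m$. Summing over the live edges completes the proof. ∎

Each trial consists of polynomially many assignment problems. For overall error probability $\eta$, use $\delta=\eta/L$ in every scale.

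With unlimited time, randomness is unnecessary. Enumerate the outcomes of a trial, keep the nondummy edges that fail with probability at most $1/\lambda$, and choose $T$ by averaging. Lemma 2.1 gives the following result.

**Theorem 4.1.** A minimum weight perfect matching on a bipartite graph can be found deterministically with carry $O(m\log(2n^2/m)+m\log\log n)$. The same carry is achieved with error probability at most $\eta$ in time polynomial in $n$ and $\log(L/\eta)$ per scale. ∎

## 5. Weighted matching: the lower bound.

This section shows that both terms of Theorem 4.1 are necessary.

The first term comes from the acyclic graph of Section 3, by the standard vertex splitting (cf. Gabow, 1984, Section 4). Make $s$ a column and $t$ a row. Split every other vertex into a row and a column, joined by an edge of weight 0. An edge $uv$ joins the column of $u$ to the row of $v$. Perfect matchings correspond to paths from $s$ to $t$, so the test edges remain readable. The size grows by a constant factor. This gives the bound $\Omega(m\log(2n^2/m))$.

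That graph spends a private path of $2K$ edges on each end of a test edge. For the second term we must single out one of $k$ vertices by a large margin, using only $O(k)$ vertices in all.

It is convenient to allow *optional* vertices. Let $D=2K$, where $K\ge2$ is a power of two. Give each optional vertex an integer *penalty* in $[-D,D]$. A *solution* is a matching that covers all other vertices. Its cost is its weight plus the penalties of the uncovered vertices.

This problem reduces to perfect matching, with the penalties set by the last plane. We adapt the doubling construction of Gabow (1984, Section 3). Take two copies of the graph, and join the two copies of each optional vertex by a path of $4D+1$ edges. The result is bipartite. On each such path a perfect matching uses either the $2D+1$ odd edges or the $2D$ even edges. Give these edges weights 0 and 1, so that the odd edges outweigh the even edges by twice the penalty.

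A perfect matching then consists of two solutions that cover the same vertices. Its weight is the sum of their costs plus a constant. Any solution can be paired with itself. So a minimum weight perfect matching contains an optimum solution in each copy.

We use a theorem of Erdős and Sachs (1963): for $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $4D^g$ vertices. Let $\Gamma$ be such a graph with $g=2D+1$. Take at least $D$ disjoint copies of $\Gamma$, and let $k$ be their total number of edges. The *selector* is the following bipartite graph.

* Each vertex $v$ of a copy of $\Gamma$ is an optional column.
* Each edge $e$ of a copy gives a row $e^-$ and a column $e^+$, neither optional. The row $e^-$ is adjacent to $e^+$ and to the two ends of $e$. Call $e^+$ a *port*.
* Each edge of $\Gamma$ itself gives an optional row, called a *drain*. It is adjacent to the ports of all copies of that edge.

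The selector has $k$ ports and $4k$ edges. It has at most $3k/D$ optional vertices.

**Lemma 5.1.** Let $e_0^+$ be a port and let $h$ be an integer with $1\le h\le D$. The selector has edge weights $w\in\{0,1\}$, an integer potential $y$ with $|y|\le D$, and a solution $N$, such that:

(a) $y(u)+y(v)\le w(u,v)$ on every edge, with equality on $N$;

(b) $y(e_0^+)=h$, and $y$ is 0 at every other port;

(c) $N$ matches $e_0^+$ to its drain.

**Proof.** Let $v_0$ be an end of $e_0$. In the copy of $\Gamma$ that contains $e_0$, grow a breadth-first tree of depth $h$ from $v_0$, without using $e_0$. By the girth bound, every edge other than $e_0$ at a vertex of depth less than $h$ is a tree edge. Say that $v_0$ *owns* $e_0$, and that each other tree vertex owns the edge to its parent.

If $v$ owns $e$, put $y(v)=h-\mathrm{depth}(v)$ and $y(e^-)=-y(v)$. Give potential $h$ to $e_0^+$ and potential $-h$ to its drain. All other potentials are 0. An edge $ve^-$ has weight 1 unless $v$ owns $e$. All other weights are 0.

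If $v$ owns $e$, let $N$ match $e^-$ to $v$ and $e^+$ to its drain. These drains are distinct, because all owned edges are in one copy of $\Gamma$. If $e$ has no owner, let $N$ match $e^-$ to $e^+$. Then $N$ is a solution, equality holds on $N$, and (b) and (c) are true.

No row has positive potential. So it remains to check (a) at the columns of positive potential. Both neighbors of $e_0^+$ have potential $-h$. Any other such column is a tree vertex $v$ of depth less than $h$. Let $e$ be an edge at $v$ that $v$ does not own. If $e=e_0$, then $y(v)+y(e^-)\le0$. Otherwise a child of $v$ owns $e$, and $y(v)+y(e^-)=1=w(v,e^-)$. ∎

Now take two selectors, and interchange rows and columns in the second. Join every port of the first to every port of the second by a test edge. A test edge $e$ has the even weight $D+2c_e$.

For the query $(e,\theta)$, apply Lemma 5.1 at the two ends of $e$. Use $h=D$ in the first selector and $h=2\theta-1$ in the second. Let the penalty of each optional vertex be its potential. All of this is done by the last plane.

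With these penalties, the cost of any solution is the sum of all potentials plus the reduced weights $w(u,v)-y(u)-y(v)$ of its edges. Selector edges have nonnegative reduced weight by (a). So do the test edges other than $e$, by (b). The reduced weight of $e$ is
$$2(c_e-\theta)+1 .$$
The union of the two solutions $N$ has reduced weight 0. Hence if $c_e\ge\theta$, no optimum solution contains $e$. If $c_e<\theta$, use (c) to replace the drain edges at the two ends of $e$ by $e$. The new solution has negative reduced weight, so every optimum solution contains $e$. Thus, after doubling, the $k^2$ test edges of one copy are $K$-readable.

Doubling adds $4D$ path vertices for each of at most $6k/D$ optional vertices. The final graph has at most $36k$ vertices and $2k^2+42k$ edges. So it has the allowed size if $k\le\sqrt m/50$.

Finally, $D$ copies of $\Gamma$ have at most $2D^{2D+3}$ edges. Let $D$ be the largest power of two with $2D^{2D+3}\le\sqrt m/50$. Then $D=\Theta(\log n/\log\log n)$. The number of copies can be chosen so that $\sqrt m/100\le k\le\sqrt m/50$. Lemma 2.2 gives carry $\Omega(k^2\log K)=\Omega(m\log\log n)$.

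**Theorem 5.1.** The optimum carry for minimum weight perfect matching on a bipartite graph is $\Theta(m\log(2n^2/m)+m\log\log n)$. ∎

## 6. Cuts and flows.

Let $G$ be a directed graph with source $s$ and sink $t$. This section shows that two problems need $\Theta(\log n)$ bits per edge at every density. The upper bounds are standard and are included for completeness.

### 6.1. Minimum cut.

Here the planes give nonnegative capacities, and the output is a minimum $s$-$t$ cut.

Maintain integer capacities $u^i$ on the edges of $G$ and their reversals, such that $u^i+x^i$ has the same minimum cuts as $W$. In scale $i+1$ find an integral maximum flow for $2u^i+b^{i+1}$, and pass to the residual capacities. This subtracts the same amount from every cut. Some cut now has capacity 0, so a minimum cut has capacity at most $m$ after $x^{i+1}$ is added. Hence capacities above $m+1$ can be lowered to $m+1$. The carry is $O(m\log n)$.

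For the lower bound, use six layers
$$\{s\},\ \{p_i\},\ \{u_i\},\ \{v_i\},\ \{q_i\},\ \{t\},$$
where $1\le i\le2K$ and $K=\Theta(\sqrt m)$. Include all edges from each layer to the next. The test edges are $e=u_iv_j$, with capacity $2c_e$. For the query $(u_iv_j,\theta)$, give capacity 1 to the edges of $2\theta-1$ paths from $s$ to $u_i$ and of $2\theta-1$ paths from $v_j$ to $t$. The remaining edges get capacity 0.

A cut that does not contain $e$ separates $s$ from $u_i$, or $v_j$ from $t$. So its capacity is at least $2\theta-1$, and the cut $\{s\}$ attains this. A cut that contains $e$ has capacity at least $2c_e$. This is attained when the source side consists of $s$, the $p$ layer, $u_i$, and the $v$ layer without $v_j$. So the test edges are $K$-readable.

**Theorem 6.1.** The optimum carry for a minimum $s$-$t$ cut in a directed graph is $\Theta(m\log n)$. ∎

### 6.2. Minimum cost flow.

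Here integer capacities and a feasible flow value are fixed along with $G$. The planes give the costs, and the output is a minimum cost flow.

The upper bound uses the fixing argument of Tardos (1985). Let $f$ be optimum for $w$, and reduce the costs by optimum integer potentials. Let $f'$ be optimum for $w+x$, where $x\in[0,1]^E$. The difference $f'-f$ decomposes into cycles that are residual for $f$ and whose reversals are residual for $f'$. Each has cost at most 0 under $w+x$, and so at most $n$ under $w$. Its edges have nonnegative reduced cost in the residual graph of $f$.

Hence an edge whose reduced cost exceeds $n$ in magnitude has the same flow in $f$ and $f'$. It can be frozen as empty or full. Recording the frozen edges and the remaining reduced costs takes $O(m\log n)$ bits, and the induction of Lemma 2.1 applies.

For the lower bound, take $k=\Theta(\sqrt m)$ and $K=\Theta(n)$. Use edges $su_i$ and $v_jt$ of capacity $k$ and cost 0, for $1\le i,j\le k$. The test edges are $e=u_iv_j$, with capacity 1 and cost $2c_e$. Add a path of $2K$ edges from $s$ to $t$ with capacity $k^2$, and ask for a flow of value $k^2$. The last plane gives this path cost $2\theta-1$. An optimum flow then uses exactly the test edges with $c_e<\theta$.

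**Theorem 6.2.** The optimum carry for minimum cost flow, with capacities and flow value fixed in advance, is $\Theta(m\log n)$. ∎

## 7. Conclusion.

Reduced weights of polynomial size are the usual record of what a scaling algorithm has read. For cuts and capacitated flows this record is optimum in the worst case. For shortest paths and bipartite matching on dense graphs it is redundant, because the weight of an edge that can still be used is nearly determined by a small part of the network. The two problems differ by a factor of $\log\log n$.

We have not determined the optimum carry for nonbipartite matching, degree-constrained subgraphs or flows on 0-1 networks. Each contains bipartite matching, so the lower bound of Theorem 5.1 applies. It also remains open whether the carry of Theorem 4.1 can be achieved in deterministic polynomial time.
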